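# On the computation of smallest universal test sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a rational matrix whose kernel contains no non-zero non-negative vector. We show that the smallest universal test set for the integer programs with matrix $A$ can be listed in incremental polynomial time. The same holds for the universal Gröbner basis of $A$, which is the smallest test set for all cost vectors without ties and can be exponentially smaller than the Graver test set. The dimension is part of the input, and all numbers are encoded in binary. For such matrices it follows that universal test sets can be recognized in polynomial time.

AMS classification: 90C10, 13P10

Keywords: Integer programming, test sets, universal Gröbner bases, output-sensitive algorithms

## 1 Introduction

We study the integer programs $\min\{c^\intercal z : Az=b,\ z\in\mathbb N^n\}$, where $A\in\mathbb Q^{d\times n}$ is fixed while $b$ and $c$ vary, and $\mathbb N=\{0,1,2,\dots\}$. Unless stated otherwise we assume

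$$\ker(A)\cap\mathbb R^n_{\ge0}=\{0\}.\tag{P}$$

This is the usual condition that makes all feasible regions bounded.

**Definition 1** *(Test sets)* A finite set $T\subseteq\mathbb Q^n$ is a **test set for $c$** if, for every $b$ and every non-optimal feasible $z$, there are $t\in T$ and $\alpha>0$ such that $c^\intercal t>0$ and $z-\alpha t$ is feasible. It is **universal** if it is a test set for every $c\in\mathbb R^n$. It is **weakly universal** if it is a test set for every $c$ *without ties*, that is, for every $c$ whose optimal solution is unique for all feasible $b$.

Hemmecke [9] computes a universal test set by a completion procedure in the kernel of $A$. The procedure returns a superset of the Graver test set $\mathcal G(A)$, and its termination is derived from Dickson's lemma without a time bound.

The Graver test set is in general not the smallest choice. Up to positive scaling of the vectors, there is a unique smallest universal test set $W(A)$ and a unique smallest weakly universal test set $U(A)$, and
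$$U(A)\subseteq W(A)\subseteq\mathcal G(A).$$
The set $U(A)$ is the universal Gröbner basis of $A$. It consists of the edge directions of all the polytopes $\operatorname{conv}\{z\in\mathbb N^n:Az=b\}$, see Sturmfels and Thomas [19]. It suffices for solving every one of our programs, because ties can be broken by perturbing $c$.

A set is listed in **incremental polynomial time** if, for every $k$, the algorithm has printed $k$ distinct elements, or has printed all elements and stopped, within a time polynomial in $k$ and the encoding length of $A$.

**Theorem 1** *For matrices $A$ satisfying (P), each of the sets $U(A)$ and $W(A)$ can be listed by a deterministic algorithm in incremental polynomial time.*

So, under (P), a universal test set can be computed in time polynomial in the input and in the least size that any such set can have. Moreover, under (P), the integer programs can be solved in time polynomial in the input and $|U(A)|$, and one can decide in polynomial time whether a given set is a universal test set. A standard lifting also gives the Graver test set of an arbitrary matrix, without (P), in incremental polynomial time.

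We now place these results in the literature.

Universal test sets go back to Graver [8], and an earlier completion procedure for them is due to Pottier [16]. The project-and-lift method of Hemmecke [10, 11] has a lifting step that adds no vector outside the Graver test set. Output-sensitivity for $\mathcal G(A)$ is thus implicit in that work, and the point of Theorem 1 lies in the smaller sets. For linear programs the corresponding objects are the circuits, which can be listed in incremental polynomial time [14].

There are two general methods for computing $U(A)$. One filters the Graver test set (Sturmfels [18, Chapter 7]). The other visits all reduced Gröbner bases (Huber and Thomas [13], Fukuda et al. [6]). Example 1 below shows that both can take time exponential in the size of the input and of $U(A)$. For large gaps between $U(A)$ and $\mathcal G(A)$ see also [7]. The polynomial time results in [1] and [4] require a fixed number of variables, and the hardness results in [2] do not take the output size into account. We know of no earlier algorithm for $U(A)$ or $W(A)$ that is polynomial in input and output.

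Our subroutine for a single cost vector combines known ideas: the Gröbner walk [3, 5], flips of toric Gröbner bases [13], the removal of sign constraints [12], and the use of edge directions to bound a parametric search [15]. The main new ingredient is the completion criterion of Section 3.3. It shows that polynomially many cost vectors, each found by linear programming, suffice to detect a missing element of $U(A)$.

## 2 Smallest test sets

### 2.1 Main idea

A vector $u=u^+-u^-$ is determined by the two points $u^+,u^-\in\mathbb N^n$. We will see that an incomplete subset of $U(A)$ always misses a vector whose two points can each be obtained in one step from vectors already known.

Put $L=\ker(A)\cap\mathbb Z^n$. We also need coordinate projections of $L$, which need not satisfy (P). We therefore begin with an arbitrary lattice $\Lambda\subseteq\mathbb Z^J$, where $J$ is a finite index set.

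We write $x<y$ if $x\le y$ and $x\ne y$, and $u\sqsubseteq v$ if $u^+\le v^+$ and $u^-\le v^-$. The Graver set $\mathcal G(\Lambda)$ is the finite set of $\sqsubseteq$-minimal non-zero vectors in $\Lambda$. It has the **positive sum property** [8, 9]: every $v\in\Lambda$ is a sum of vectors $g\in\mathcal G(\Lambda)$ with $g\sqsubseteq v$. Two elements of $\mathcal G(\Lambda)$ are parallel only if they agree up to sign.

**Definition 2** *(Fibers and costs)* The **fiber** of $x\in\mathbb Z^J$ is $F(x)=(x+\Lambda)\cap\mathbb N^J$. A **cost** is a linear function $c$ on the span of $\Lambda$ that is positive on all non-zero vectors in $\Lambda\cap\mathbb N^J$. It is **generic** if it vanishes on no element of $\mathcal G(\Lambda)$. A point $z\in F(x)$ is **better** than $x\in\mathbb N^J$ if $c(x-z)>0$, and $x$ is **optimal** if no point is better.

We represent costs by vectors. By (P), every vector in $\mathbb R^n$ is a cost for $L$. The positive sum property gives, for $x\in\mathbb N^J$,

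$$x\text{ is non-optimal}\iff g^+\le x\text{ for some }g\in\mathcal G(\Lambda)\text{ with }c(g)>0.\tag{1}$$

Every non-empty fiber has an optimal point, since it has finitely many $\le$-minimal points. For generic $c$ this point is unique. Indeed, if $x\ne z$ were both optimal, any Graver element $g\sqsubseteq x-z$ would improve $x$, or its negative would improve $z$. We denote the optimal point of $F(x)$ by $\operatorname{opt}_c(x)$.

A generic cost $\tilde c$ **refines** $c$ if it has the sign of $c$ on every Graver element on which $c$ does not vanish. By (1), points optimal for $\tilde c$ are then optimal for $c$.

A **corner** of $c$ is a $\le$-minimal non-optimal point. The non-optimal points are exactly those lying above a corner. A point better than a corner $x$ has support disjoint from that of $x$, since otherwise we could subtract a unit vector from both.

**Definition 3** For generic $c$ let
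$$G_c=\{x-\operatorname{opt}_c(x):x\text{ is a corner of }c\},$$
and let $U(\Lambda)$ be the union of these sets. A cost **isolates** $u\in\Lambda$ if $u^-$ is the one and only point better than $u^+$. Let $W(\Lambda)$ be the set of vectors isolated by some cost. For $\Lambda=L$ we write $U(A)$, $W(A)$ and $\mathcal G(A)$.

The set $G_c$ is the reduced Gröbner basis for $c$. The positive parts of its elements are the corners, and the negative parts are optimal. By (1), $G_c$ and $\operatorname{opt}_c$ depend only on the signs of $c$ on $\mathcal G(\Lambda)$.

### 2.2 The sets $U(A)$ and $W(A)$

The facts about $U(A)$ in this section are essentially those of [18, 19]. We prove them in the form needed later.

**Lemma 1** *The sets $U(\Lambda)$ and $W(\Lambda)$ are contained in $\mathcal G(\Lambda)$. If a generic cost $c$ isolates $u$, then $u\in G_c$.*

*Proof.* Let $u\in G_c$, and write $u=\sum g_k$ with Graver elements $g_k\sqsubseteq u$. Each point $u^-+g_k$ lies in the fiber of the optimal point $u^-$, so $c(g_k)>0$. Hence $g_k^+\le u^+$ is non-optimal and equals the corner $u^+$. Since $\sum g_k^+=u^+\neq0$, there is only one summand.

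If $c$ isolates $u$, then $u$ is the only vector that improves $u^+$. Some element of $\mathcal G(\Lambda)$ improves $u^+$, and for generic $c$ so does some element of $G_c$. $\square$

**Lemma 2** *(Isolation) Let $x$ be a corner of a cost $c$, and suppose that $F(x)$ has a unique optimal point $y$. Put $u=x-y$.*

1. *Some cost isolates $u$.*
2. *If $c$ is generic, then all costs in some non-empty open set isolate $u$. If moreover $y\neq0$, the same holds for $-u$.*

*Proof.* For small $\varepsilon>0$, the function $c(v)-\varepsilon\sum_jv_j$ is non-negative on the cone of non-negative vectors in the span of $\Lambda$. By Farkas' lemma we may therefore represent $c$ by a strictly positive vector. If $c$ is generic, we also perturb this vector, keeping its signs on $\mathcal G(\Lambda)$, so that its entries are linearly independent over $\mathbb Q$.

Let $\beta$ be the least cost of a point in $F(x)\setminus\{y\}$, so that $c(y)<\beta\le c(x)$. Choose $\lambda>c(x)/\beta$ with $\lambda c(y)<c(x)$. Let $c_\lambda$ arise from $c$ by multiplying the entries outside $\operatorname{supp}(x)$ by $\lambda$.

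The cost of $x$ is unchanged, and no cost decreases. The points that were better than $x$ vanish on $\operatorname{supp}(x)$, so their costs are multiplied by $\lambda$. Thus $y$ is still better than $x$, and the others now cost more than $x$. This proves part 1.

In the generic case, every point of $F(x)\setminus\{x,y\}$ costs strictly more than $x$ under $c_\lambda$. Since $c_\lambda$ is strictly positive, only finitely many points lie below any cost bound, so these inequalities survive small perturbations.

If $y\ne0$, increase $\lambda$ to slightly more than $c(x)/c(y)$. Then $x$ is better than $y$, and all remaining points cost strictly more than $y$. This again survives small perturbations. $\square$

**Lemma 3** *(Smallest test sets) We have $U(A)=-U(A)\subseteq W(A)$. A finite set is a universal test set if and only if it contains a positive multiple of every element of $W(A)$. It is weakly universal if and only if it contains a positive multiple of every element of $U(A)$. For $W(A)$ and $U(A)$ themselves one can take $\alpha=1$ in Definition 1.*

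*Proof.* By (P), every non-zero $u\in L$ has $u^-\ne0$. So the first statement follows from Lemmas 1 and 2.

If $c$ isolates $u$, then $u$ is the only improving step at $u^+$. For $u\in U(A)$ we may take this $c$ to be generic, and hence without ties. This proves both "only if" statements.

Let $z$ be non-optimal for $c$, and let $x\le z$ be a corner. Increase the entries of $c$ outside $\operatorname{supp}(x)$ slightly, so that some points remain better than $x$ and these have distinct costs. Then $x$ is still a corner, and $F(x)$ has a unique optimal point $y$. This point was also better than $x$ for $c$. By Lemma 2 we have $x-y\in W(A)$, and this vector improves $z$.

Finally, if $c$ has no ties, it has the same optimal points as a generic refinement $\tilde c$. Hence $G_{\tilde c}\subseteq U(A)$ is a test set for $c$. $\square$

**Example 1** Let $A=(1,1,M)$ with an integer $M\ge2$. The Graver set consists of the $2M+4$ vectors $\pm(1,-1,0)$ and $\pm(j,M-j,-1)$ with $0\le j\le M$. There are four sets $G_c$, and their union is
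$$U(A)=\{\pm(1,-1,0),\ \pm(M,0,-1),\ \pm(0,M,-1)\}.$$
The cost $(0,0,-1)$ isolates every vector $(j,M-j,-1)$, so $W(A)$ is much larger than $U(A)$ when $M$ is large.

Now take the block diagonal matrix with $k$ copies of $A$. Its encoding length is polynomial in $k$ and $\log M$, and its universal Gröbner basis has $6k$ elements. Yet it has $k(2M+4)$ Graver elements and $4^k$ reduced Gröbner bases.

**Lemma 4** *(Projections) Let $\pi$ be a coordinate projection that is injective on $L$, and let $u\in L$. If $\pi u\in\mathcal G(\pi L)$, then $u\in\mathcal G(A)$. If $\pi u\in U(\pi L)$, then $u\in U(A)$.*

*Proof.* The first statement holds because $v\sqsubseteq u$ implies $\pi v\sqsubseteq\pi u$.

For the second, identify linear functions on $L$ and on $\pi L$. By Lemma 2, some cost $c$ that isolates $\pi u$ is generic for $L$. If $v\in L$ satisfies $c(v)>0$ and $u^+-v\ge0$, then $(\pi u)^+-\pi v\ge0$, so $v=u$. Thus $c$ isolates $u$, and Lemma 1 applies. $\square$

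### 2.3 Flips

Two generic costs $c,c'$ for $\Lambda$ are **adjacent along** $w\in\mathcal G(\Lambda)$ if $c(w)>0>c'(w)$ and they have the same signs on $\mathcal G(\Lambda)\setminus\{\pm w\}$. Both $w^+$ and $w^-$ are then non-zero.

For $x\ge0$ and a vector $w$ with $w^-\ne0$, put
$$\operatorname{push}(x,w)=x+kw,\qquad k=\max\{j\in\mathbb N:x+jw\ge0\}.$$
The next lemma is an explicit form of the local change of Gröbner bases in [13].

**Lemma 5** *(Flips) Let $c,c'$ be adjacent along $w$.*

1. *If $x$ is optimal for $c$, then $\operatorname{push}(x,w)$ is optimal for $c'$.*
2. *If $w\notin G_c$, then $c$ and $c'$ have the same optimal points, and $G_c=G_{c'}$. If $w\in G_c$, then $-w\in G_{c'}$.*
3. *Let $w\in G_c$, and let $x\ne w^-$ be a corner of $c'$. Then one of the following holds:*
   - *(i) $x=\operatorname{push}(m,w)$ for a corner $m$ of $c$;*
   - *(ii) $x=(m+w)^+$ for a corner $m$ of $c'$ with $m+w\not\ge0$.*

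   *In case (ii), and in case (i) unless $x=m$, we have $w^+<x$.*

*Proof.* Let $\bar c$ be the convex combination of $c$ and $c'$ with $\bar c(w)=0$. Let $I,I',\bar I$ be the sets of non-optimal points for $c,c',\bar c$. By (1),
$$I=\bar I\cup(w^++\mathbb N^J),\qquad I'=\bar I\cup(w^-+\mathbb N^J).$$
Since $\bar c(w)=0$, two points of $\mathbb N^J$ that differ by a multiple of $w$ lie both in $\bar I$ or both outside it.

*Part 1.* If $x\notin I$, then $\operatorname{push}(x,w)$ is neither in $\bar I$ nor above $w^-$.

*Part 2.* If $w^+\in\bar I$, then $w^-\in\bar I$. Hence $I=I'$, and $w\notin G_c$ because $w^-$ is non-optimal. If $w^+\notin\bar I$, then $w^-\notin\bar I$. In this case $w^+$ is a corner of $c$ and $w^-$ is optimal for $c$, so $w\in G_c$. In the same way $-w\in G_{c'}$.

*Part 3.* Let $\bar M$ be the set of minimal elements of $\bar I$. An element of $\bar M$ is a corner of $c$ if it is not above $w^+$, and a corner of $c'$ if it is not above $w^-$. The corner $x$ is not above the corner $w^-$, so $x\in\bar M$.

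Consider the points $x_j=x-jw$ for $0\le j\le K$, where $K$ is maximal with $x_K\ge0$. They all lie in $\bar I$. If they all lie in $\bar M$, then (i) holds with $m=x_K$.

Otherwise let $j\ge1$ be least with $x_j\notin\bar M$, and choose $m\in\bar M$ with $m<x_j$. Put $p=(m+w)^+$. Then $p-w\ge m$, so $p\in\bar I$. Also $p\le x_{j-1}$, and hence $p=x_{j-1}$ by minimality.

Since $m+w\ne x_{j-1}$, the vector $m+w$ has a negative entry. Thus $m\not\ge w^-$, and $m$ is a corner of $c'$. In that entry $p$ is zero and $w$ is negative, so $p+w\not\ge0$. This forces $j=1$, and (ii) holds.

In the cases named in the last statement we have $x-w\ge0$, that is, $w^+\le x$. Equality is impossible, because $x\in\bar I$ and $w^+\notin\bar I$. $\square$

## 3 Computation of smallest test sets

### 3.1 Algorithmic pattern

Our completion procedure maintains a set $H\subseteq U(A)$. Its critical pairs are pairs of points in one fiber. Each pair gives a linear program, whose solution is a cost $c$, and we add $G_c$ to $H$. No vector outside $U(A)$ is ever added.

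We use that linear programs, lattice bases and systems of linear Diophantine equations can be handled in polynomial time [17]. We also use two standard size bounds.

- One can compute in polynomial time an integer $D\geq1$ with $\|g\|_1\le D$ for all $g\in\mathcal G(A)$ [18, Theorem 4.7].
- The vertices of the integer hull of a rational polyhedron have encoding length polynomial in that of its defining system [17, Theorem 17.1].

By (P) we can compute a strictly positive integer vector $\omega$ orthogonal to $L$. The **degree** of $u\in L$ is $\deg u=\omega^\intercal u^+=\omega^\intercal u^-$.

For $c\in\mathbb Z^q$ and an integer $B\ge1$, define the perturbation
$$c[B]=(2B)^qc+(1,2B,\dots,(2B)^{q-1}).$$
Let $v\ne0$ be an integer vector with $\|v\|_\infty\le B$. Then $c[B](v)\ne0$, and this number has the sign of $c(v)$ whenever $c(v)\ne0$. In particular, for $c\in\mathbb Z^n$ the cost $c[D]$ is a generic refinement of $c$.

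We may assume $L\ne\{0\}$.

### 3.2 A single cost vector

We first compute $G_c$ for one generic $c$, storing only basis vectors that belong to $U(A)$.

**Projections**

Write $\pi_J$ for the projection onto the coordinates in $J$. Start with $J=\{1,\dots,n\}$. As long as there is an $i\in J$ for which no $v\in L$ satisfies $\pi_Jv\ge0$ and $v_i>0$, remove such an $i$ from $J$. This gives sets $J_0\supset J_1\supset\dots\supset J_s$ with $J_k=J_{k-1}\setminus\{i_k\}$, and

$$v\in L,\ \ \pi_{J_k}v\ge0\quad\Longrightarrow\quad v_{i_k}\le0.\tag{2}$$

Applying (2) to $\pm v$ shows inductively that each $\pi_{J_k}$ is injective on $L$. Put $\Lambda_k=\pi_{J_k}L$. We identify vectors of $\Lambda_k$ with their preimages in $L$, and likewise for linear functions. By the stopping rule, $\Lambda_s$ contains a strictly positive vector.

A **solver** for $(\Lambda_k,c)$ takes $x\in\mathbb Z^n$ and returns the point of $x+L$ whose projection is optimal in the fiber of $\pi_{J_k}x$, or reports that this fiber is empty. Points of $\mathbb N^{J_k}$ are padded with zeros when passed to a solver.

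**Start**

We construct a cost $c^*$ for $\Lambda_s$ that has an explicit solver.

Put $R_1=J_s$. While $R_l\ne\emptyset$, the lattice $\pi_{R_l}L$ contains a strictly positive vector. By linear programming, find a non-zero non-negative vector in it whose support $S_l$ is inclusion-minimal. The vectors of $\pi_{R_l}L$ supported in $S_l$ form a lattice of rank one. Let $q_l$ be its non-negative generator, choose a preimage $v_l\in L$, and put $R_{l+1}=R_l\setminus S_l$.

This gives a partition $S_1,\dots,S_r$ of $J_s$. The vector $v_l$ is positive on $S_l$ and vanishes on $S_{l+1},\dots,S_r$. Clearing the blocks $S_r,\dots,S_1$ in turn shows that each $v\in L$ has a unique expression $v=\sum\lambda_l(v)v_l$ with integers $\lambda_l(v)$. Each $v_l$ is computed directly from a projection of $L$, so it has polynomial encoding length.

Compute an integer $B\ge1$ that bounds all $|\lambda_l(g)|$ for $g\in\mathcal G(A)$, and put $c^*=\sum(2B)^l\lambda_l$. The sign of $c^*(g)$ is that of the last non-zero $\lambda_l(g)$, and for this $l$ the vector $g$ equals $\lambda_l(g)q_l$ on $S_l$. Hence $c^*$ is positive on the non-negative elements of $\mathcal G(\Lambda_s)$, and it is a generic cost for $\Lambda_s$. Moreover, if $g\in\mathcal G(\Lambda_s)$ has $c^*(g)>0$, then $g^+\ge q_l$ for some $l$.

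The solver works as follows. For $l=r,\dots,1$, subtract from $x$ the integer multiple of $v_l$ that makes $x$ non-negative on $S_l$ but not above $q_l$. The result is optimal by (1). The procedure changes each point $q_l$, so the corners are exactly $q_1,\dots,q_r$. Applying the solver to them gives $G_{c^*}$.

**Lift**

For $1\le k\le s$ let $c_k=(-e_{i_k})[D]$, formed in $\mathbb Z^{J_{k-1}}$ and padded with zeros. This vector is positive on $J_k$ and negative at $i_k$. By (2) and Lemma 4, it is a generic cost for both $\Lambda_k$ and $\Lambda_{k-1}$.

The optimal point $z$ of a $\Lambda_k$-fiber has the largest $i_k$-th coordinate in that fiber. Indeed, if $z'$ had a larger one, some $g\in\mathcal G(A)$ with $g\sqsubseteq z-z'$ would have $g_{i_k}<0$. Then $c_k(g)>0$, and $z-g$ would be better than $z$.

So a solver for $(\Lambda_k,c_k)$ becomes a solver for $(\Lambda_{k-1},c_k)$ if we append one test, which reports an empty fiber when $z_{i_k}<0$. It follows that a point of $\mathbb N^{J_{k-1}}$ is optimal if and only if its projection to $J_k$ is optimal. The corners for $\Lambda_{k-1}$ are therefore those for $\Lambda_k$, padded with a zero. Hence $G_{c_k}$ is the same subset of $L$ for both lattices.

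**Walk**

Suppose that we have $G_c$ and a solver for $(\Lambda_k,c)$, and want them for another cost $c'$. Here $c,c'$ are given as integer vectors that vanish on no element of $\mathcal G(A)$.

Put $\hat c=c'[2\|c\|_\infty D^2]$. This vector has the same signs as $c'$ on $\mathcal G(A)$. It also does not vanish on $c(g)h-c(h)g$ for Graver elements $h\neq\pm g$. So the segment from $c$ to $\hat c$ crosses the hyperplanes $g^\perp$ one at a time.

By Lemma 5, the current basis $G$ and the solver remain valid until the segment crosses $w^\perp$ for some $w\in G$. We therefore repeat the following **flip** as long as some $w\in G$ has $\hat c(w)<0$.

1. Among these vectors, choose the $w$ whose hyperplane is crossed first.
2. Append $\operatorname{push}(\cdot,w)$, taken in the coordinates $J_k$, to the solver.
3. Take as candidates $w^-$ and the points $\operatorname{push}(m,w)$, where $m$ runs through the old corners.
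4. Test each candidate $x$ once. It is a new corner exactly if the solver changes $x$ but fixes $x-e_j$ for every $j\in\operatorname{supp}(x)$. If so, put $x-\operatorname{opt}(x)$ into the new basis and make $(x+w)^+$ a candidate.

The new solver is correct by part 1 of Lemma 5. All new corners are found, by part 3 and induction on one fixed coordinate in $\operatorname{supp}(w^+)$. That coordinate is larger in $(m+w)^+$ than in $m$.

**Algorithm**

Single cost algorithm:

Input: $A$ satisfying (P), and a generic cost $c_0\in\mathbb Z^n$ for $L$

Output: $G_{c_0}$ and a solver for $(L,c_0)$

```
start in Λ_s with the cost c*
for k = s, s−1, ..., 0 do
    walk in Λ_k from the current cost to c_k
    if k > 0 then lift to Λ_{k−1}
```

Each basis vector is **reported**, as an element of $L$, as soon as it is found.

**Proposition 1** *The algorithm is correct, and it reports only elements of $U(A)$. As long as at most $N$ distinct vectors have been reported, the time spent is polynomial in $N$ and the encoding lengths of $A$ and $c_0$. The solver then contains at most $(n+1)N$ pushes, and its running time is polynomial in $N$ and the encoding lengths of $A$ and its argument.*

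*Proof.* Correctness was shown above. The reported vectors lie in $U(A)$ by Lemma 4.

There are at most $n+1$ walks. Within one walk each hyperplane is crossed at most once, and each flip uses a reported vector. So there are at most $(n+1)N$ flips. A flip tests at most $2N+1$ candidates, each with at most $n+1$ calls of the solver.

It remains to bound the numbers. Corners have entries at most $D$, and candidates have entries at most $D+D^2$. The endpoints of each walk are computed directly from $A$ and $c_0$, so the perturbations do not accumulate. The starting solver makes at most $n$ subtractions of multiples of vectors of polynomial length. Every later intermediate result of a solver is the unique optimum of a linear function over $\{z\in\mathbb Z^n:Az=Ax,\ \pi_{J_k}z\ge0\}$. It is thus a vertex of an integer hull and has polynomial encoding length. $\square$

### 3.3 The weakly universal case

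**Critical points and critical costs**

For $H=-H\subseteq U(A)$, the **critical points** of $H$ are
$$h^+,\qquad\operatorname{push}(h^+,w),\qquad(h^++w)^+\qquad\text{for }h,w\in H.$$
For critical points $x,y$ in the same fiber, with $x=y$ allowed, consider the linear system

$$c^\intercal h\le-1\quad\text{for all }h\in H\text{ with }h^+\le x\text{ or }h^+\le y.\tag{3}$$

Up to scaling, it says that every step from $H$ that is feasible at $x$ or $y$ increases the cost. If (3) is solvable, compute an integer solution $c$ of polynomial length and put $\operatorname{cost}(x,y,H)=c[D]$. This is a generic cost that satisfies (3).

**Algorithm**

Universal Gröbner basis algorithm:

Input: $A$ satisfying (P)

Output: $U(A)$

```
H := ∅
run the single cost algorithm for 0[D]
repeat
    H' := H
    for all critical points x, y of H' with Ax = Ay do
        if (3) is solvable for x, y, H' then
            run the single cost algorithm for cost(x, y, H')
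until H = H'
```

Whenever the single cost algorithm reports a vector $u\notin H$, we immediately add $\pm u$ to $H$ and print both.

*Proof of termination and running time.* By Proposition 1 and Lemma 3, we always have $H=-H\subseteq U(A)$. Every round except the last enlarges $H$. As long as $|H|\le N$, at most $N+1$ rounds have been started, and each examines at most $9N^4$ pairs. A pair needs one linear program and at most one run of the single cost algorithm, in which at most $N$ distinct vectors are reported. Proposition 1 now gives incremental polynomial time. $\square$

*Proof of correctness.* Let $H$ be the final set. Since the last round added nothing, we have:

$(*)$ If (3) is solvable for critical points $x,y$ in one fiber, then some generic solution $c$ has $G_c\subseteq H$.

For this $c$, no element of $G_c$ improves $x$ or $y$. So both points are optimal for $c$, and in particular $x=y$.

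Suppose that $H\ne U(A)$, and let $\delta$ be the least degree in $U(A)\setminus H$. Call the elements of $U(A)\setminus H$ of degree $\delta$ **missing**. The negative of a missing vector is also missing. We will find a missing vector both of whose parts are critical.

**Claim.** *Let $c,c'$ be adjacent, and let $u\in G_{c'}$ be missing. If no missing element of $G_c$ has its positive part in $F(u^+)$, then $u^+$ is critical.*

Let $c,c'$ be adjacent along $w$, and put $x=u^+$. Since $u\notin G_c$, Lemma 5 gives $w\in G_c$ and $-w\in G_{c'}$. If $x=w^-$, then $u=-w$, so $w$ is missing and $w^+\in F(x)$. This is excluded, so part 3 of Lemma 5 applies.

In case (i) we have $x=\operatorname{push}(h^+,w)$ with $h\in G_c$ and $h^+\in F(x)$. The vector $h$ has degree $\delta$ and is not missing, so $h\in H$. If $x=h^+$, we are done. Otherwise $w^+<x$, so $\deg w<\delta$ and $w\in H$.

In case (ii) we have $x=(h^++w)^+$ with $h\in G_{c'}$ and $h^++w\not\ge0$. Hence
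$$\deg h=\omega^\intercal(h^++w)<\omega^\intercal x=\delta.$$
Also $w^+<x$ gives $\deg w<\delta$. So $h,w\in H$, and the claim is proved.

We apply the claim twice. Any two generic costs can be joined, after a perturbation that keeps their signs, by a segment that crosses the hyperplanes $g^\perp$ one at a time. This gives a sequence of generic costs in which consecutive ones are adjacent.

*Step 1: one critical part.* Take such a sequence from $0[D]$, whose basis lies in $H$, to a cost whose basis contains a missing vector. Consider the first basis in the sequence that contains a missing vector $u$. By the claim, $x=u^+$ is critical.

*Step 2: the other part.* Since $-u\in U(A)$, there is a generic cost $a$ with $-u\in G_a$. The point $x$ is the negative part of $-u$, so it is optimal for $a$. A positive multiple of $a$ therefore solves (3) for the pair $x,x$. By $(*)$, there is a generic cost $a'$ for which $x$ is optimal and $G_{a'}\subseteq H$.

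Take a sequence of adjacent costs along a segment from $a'$ to $a$. The costs for which $x$ is optimal form a convex set, so $x$ is optimal throughout. The first basis contains no missing vector. The last contains the missing vector $-u$, whose positive part lies in $F(x)$.

Consider the first basis that contains a missing vector $v$ with $v^+\in F(x)$. By the claim, $y=v^+$ is critical. Since $x$ is the optimal point of this fiber, $v^-=x$.

*Step 3: the contradiction.* By Lemma 2, some generic cost $c$ isolates $v$. For this cost $x$ is optimal, and the only improving step at $y$ is $v\notin H$. So a positive multiple of $c$ solves (3) for the pair $x,y$. By $(*)$ we get $x=y$, contradicting $v\ne0$. $\square$

This proves Theorem 1 for $U(A)$.

### 3.4 The universal case

Cost vectors with ties require the further vectors in $W(A)$. We obtain them from $U(A)$ by forming sums and testing each sum.

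**Lemma 6** *For every $u\in W(A)$ there is a sequence $u=u_0,\dots,u_l$ in $W(A)$, with non-increasing degrees, such that $u_l\in U(A)$ and all differences $u_j-u_{j+1}$ lie in $U(A)$.*

*Proof.* Let $c$ isolate $u$, and let $\tilde c$ be a generic refinement of $c$. The point $u^+$ is non-optimal for $\tilde c$, so some $w\in G_{\tilde c}$ has $w^+\le u^+$. Since $\tilde c$ refines $c$, we have $c(w)\ge0$.

If $c(w)>0$, then $u=w\in U(A)$. If $c(w)=0$, then $u^-$ is the only point better than $u^+-w$ for $c$. Subtracting the componentwise minimum of these two points shows that $c$ isolates $u_1=u-w$ and that $\deg u_1\le\deg u$. Moreover $\tilde c(u_1)<\tilde c(u)$.

Repeat with the same $c$ and $\tilde c$. The process stops because $W(A)$ is finite. $\square$

**Lemma 7** *Let $u\in L\setminus\{0\}$, and let $H\subseteq W(A)$ contain all elements of $W(A)$ of degree less than $\deg u$. Then $u\in W(A)$ if and only if the following system is solvable:*

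$$\begin{aligned}
c^\intercal u&\ge1,\\
c^\intercal h&\le0&&\text{for all }h\in H\text{ with }h^+<u^+,\\
c^\intercal t&\le-1&&\text{for all }t\in U(A)\text{ with }t^+\le u^-.
\end{aligned}\tag{4}$$

*Proof.* Suppose that $c$ isolates $u$. If $h^+<u^+$, then $u^+-h$ has a positive entry in $\operatorname{supp}(u^+)$. It thus differs from $u^-$ and is not better than $u^+$. Also, $u^-$ is the unique optimal point of its fiber. So a positive multiple of $c$ solves (4).

Conversely, let $c$ solve (4). Then $u^+$ is non-optimal. If some $x<u^+$ were non-optimal, Lemma 3 would give $h\in W(A)$ with $c(h)>0$ and $h^+\le x$. This $h$ has smaller degree than $u$ and so lies in $H$, contradicting (4). Hence $u^+$ is a corner.

By the last line of (4), $u^-$ is optimal for every generic cost near $c$, and by continuity for every cost near $c$. It is therefore the unique optimal point of its fiber for $c$. Lemma 2 gives $u\in W(A)$. $\square$

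**Algorithm**

Smallest universal test set algorithm:

Input: $A$ satisfying (P)

Output: $W(A)$

```
list U(A) by the algorithm of Section 3.3
H := U(A)
C := {h + w : h, w ∈ U(A)} \ {0}
while C has an unexamined element do
    u := an unexamined element of C of least degree; mark u as examined
    if u ∉ H and (4) is solvable then
        print u
        H := H ∪ {u}
        C := C ∪ ({u + w : w ∈ U(A)} \ {0})
```

*Proof of correctness and termination.* We show by induction on the steps that, whenever a vector $u$ is selected, $H$ satisfies the hypothesis of Lemma 7. All tests are then correct.

Since the earlier tests were correct, $H\subseteq W(A)$. Suppose that some $v\in W(A)\setminus H$ has $\deg v<\deg u$. Its sequence from Lemma 6 contains consecutive terms $v_j\notin H$ and $v_{j+1}\in H$. Then $v_j\in C$ and $\deg v_j<\deg u$. So $v_j$ was examined earlier and was added to $H$, a contradiction.

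We always have $|C|\le|H|\,|U(A)|\le|H|^2$, so the algorithm terminates. At termination all elements of $C$ have been examined, and the same argument gives $H=W(A)$. Each element of $C$ has $1$-norm at most $2D$ and needs at most one linear program, with at most $2|H|+1$ inequalities. The running time is therefore incremental polynomial. $\square$

This completes the proof of Theorem 1.

**Corollary 1** *For every rational matrix $A$, whether or not it satisfies (P), the Graver test set can be listed in incremental polynomial time.*

*Proof.* We use the Lawrence lifting, as in [18, Theorem 7.1]. With $I_n$ the identity matrix, the matrix
$$\hat A=\begin{pmatrix}A&0\\I_n&I_n\end{pmatrix}$$
satisfies (P), and its Graver set is $\{(g,-g):g\in\mathcal G(A)\}$. The fiber of $(g^+,g^-)$ consists of the points $(g^+-v,g^-+v)$ with $v\in L$ and $v\sqsubseteq g$, so it has exactly two points. Hence every generic cost that is positive on $(g,-g)$ isolates it. By Lemma 1 we get $U(\hat A)=\mathcal G(\hat A)$, and Theorem 1 applies. $\square$

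## 4 Optimizing using test sets

Augmentation normally starts from a feasible solution and a test set that has been computed in advance. The single cost algorithm needs neither.

**Corollary 2** *For rational $A,b,c$ with $A$ satisfying (P), one can solve $\min\{c^\intercal z:Az=b,\ z\in\mathbb N^n\}$, or show that it is infeasible, in time polynomial in the encoding length of the input and in $|U(A)|$.*

*Proof.* Find $x\in\mathbb Z^n$ with $Ax=b$. If there is none, the problem is infeasible. Otherwise scale $c$ to be integral, run the single cost algorithm for $c[D]$, and apply the resulting solver to $x$. A point optimal for $c[D]$ is optimal for $c$, and Proposition 1 gives the time bound. $\square$

One can also check efficiently whether a proposed set of improving directions is complete.

**Corollary 3** *Given $A$ satisfying (P) and a finite set $T\subseteq\mathbb Q^n$, one can decide in polynomial time whether $T$ is a universal test set, and whether it is weakly universal. If it is not, one can find a missing direction.*

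*Proof.* List $W(A)$, respectively $U(A)$, and stop at the first vector that has no positive multiple in $T$. Distinct Graver elements are not positive multiples of each other, so at most $|T|+1$ vectors are listed. Theorem 1 bounds the time, and Lemma 3 shows that the answer is correct. $\square$

## 5 Conclusions

Under (P), the smallest universal test set and the universal Gröbner basis can be computed in time polynomial in the input and their own size. The critical pair/completion pattern survives in a changed form: a critical pair produces a cost vector, and a walk to that cost vector takes the place of the normal form computation.

We have not tried to optimize the degree of the polynomial, and we make no claim about practical speed. Assumption (P) is used in an essential way in Section 3.3, where it provides the degree for the induction. We leave open whether the smallest test sets can be computed equally fast without it.

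## References

[1] E. Babson, S. Onn, and R. R. Thomas. The Hilbert zonotope and a polynomial time algorithm for universal Gröbner bases. *Advances in Applied Mathematics*, 30:529–544, 2003.

[2] D. Cifuentes and S. Onn. On the complexity of toric ideals. arXiv:1902.01484, 2019.

[3] S. Collart, M. Kalkbrener, and D. Mall. Converting bases with the Gröbner walk. *Journal of Symbolic Computation*, 24:465–469, 1997.

[4] J. A. De Loera, D. Haws, R. Hemmecke, P. Huggins, B. Sturmfels, and R. Yoshida. Short rational functions for toric algebra and applications. *Journal of Symbolic Computation*, 38:959–973, 2004.

[5] K. Fukuda, A. N. Jensen, N. Lauritzen, and R. R. Thomas. The generic Gröbner walk. *Journal of Symbolic Computation*, 42:298–312, 2007.

[6] K. Fukuda, A. N. Jensen, and R. R. Thomas. Computing Gröbner fans. *Mathematics of Computation*, 76:2189–2212, 2007.

[7] I. García-Marco, P. A. García-Sánchez, I. Ojeda, and C. Tatakis. Universally free numerical semigroups. arXiv:2303.06474, 2023.

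[8] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 9:207–226, 1975.

[9] R. Hemmecke. On the computation of Graver test sets. Preprint, Gerhard-Mercator University Duisburg, 1999.

[10] R. Hemmecke. On the computation of Hilbert bases and extreme rays of cones. arXiv:math/0203105, 2002.

[11] R. Hemmecke. Exploiting symmetries in the computation of Graver bases. arXiv:math/0410334, 2004.

[12] R. Hemmecke and P. N. Malkin. Computing generating sets of lattice ideals. arXiv:math/0508359, 2005.

[13] B. Huber and R. R. Thomas. Computing Gröbner fans of toric ideals. *Experimental Mathematics*, 9:321–331, 2000.

[14] L. Khachiyan, E. Boros, K. Elbassioni, V. Gurvich, and K. Makino. On the complexity of some enumeration problems for matroids. *SIAM Journal on Discrete Mathematics*, 19:966–984, 2005.

[15] S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete and Computational Geometry*, 32:549–566, 2004.

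[16] L. Pottier. The Euclidean algorithm in dimension $n$. In *Proceedings ISSAC '96*, ACM Press, 1996.

[17] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.

[18] B. Sturmfels. *Gröbner Bases and Convex Polytopes.* American Mathematical Society, Providence, 1996.

[19] B. Sturmfels and R. R. Thomas. Variation of cost functions in integer programming. *Mathematical Programming*, 77:357–387, 1997.
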